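# Uniform error bounds for mixed set-valued vector inverse quasi-variational inequalities: the exact constant and a converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Salahuddin, Wang, Wang and Ma obtained a residual error bound for mixed set-valued vector inverse quasi-variational inequalities in $\mathbf R^n$. They assumed that the component problems have a common solution and that the generalized $f$-projections onto the moving set are Lipschitz in the state with a small constant. We remove the first assumption and prove a converse for the second. We use a residual minimized over all weights of the criteria. Let $\kappa$ be the Lipschitz constant of the corresponding weighted projections. For every continuous moving set and all convex mixed terms, an error bound holds uniformly over the data with a given monotonicity modulus $\sigma$ if and only if $\kappa<\sigma$, and the least constant is $1/(\sigma-\kappa)$. If $\kappa>\sigma$, there is not even a uniform Hölder bound. For strongly monotone Lipschitz couples with constants $\mu,L,\ell$, the necessary and sufficient condition is $\kappa<\mu/L$, provided that the mixed terms are affine and the moving set is continuous and has no singleton value. Bounds for the regularized gap function and the D-gap function follow.

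**MSC:** 49J40; 49J53; 90C31; 90C33

**Keywords:** Vector inverse quasi-variational inequality; Residual gap function; Regularized gap function; D-gap function; Error bounds; Generalized $f$-projection operator

## 1 Introduction

In an inverse variational inequality the constraint is imposed on the image of the unknown under a given mapping. Such problems arise in the control of network equilibria; see [1, 2]. Aussel et al. [3] let the constraint set depend on the unknown and estimated the distance to the solution by gap functions. Li and Zou [4] added a convex term, and Wang et al. [5] passed to several criteria. Chang et al. [6] then treated the mixed set-valued vector problem.

The main result of [6] is its Theorem 3.2. It concerns $L_i$-Lipschitz operators that form $\mu_i$-strongly monotone couples with an $\ell$-Lipschitz mapping $h$. The generalized projections with parameter $\rho$ are assumed to be $\kappa_i$-Lipschitz in the state. The smallness condition and the resulting constant can be written as
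$$
\kappa_i<\sigma_i^0:=\frac{\rho\mu_i}{\ell+\rho L_i}\qquad\text{and}\qquad \frac1{\sigma_i^0-\kappa_i}. \tag{1.1}
$$
The theorem also requires a point that solves all component problems, which excludes conflicting criteria. Without such a point, the residual of [6] can be positive at solutions.

The Lipschitz condition on the projections is a standard hypothesis for quasi-variational inequalities. It occurs in Noor and Oettli [7] and in recent work on inverse problems [8, 9]. For one criterion, $h=I$ and no convex term, Nesterov and Scrimali [10] proved unique solvability when $\kappa<\mu/L$. Wachsmuth [11] constructed a moving line for which this fails at $\kappa=\mu/L$. His example shows that the threshold is sharp in the worst case. It does not tell whether a *given* moving set has to satisfy the condition.

The aim of this paper is to answer that question for error bounds that hold uniformly over the operators and the mapping $h$. We prove three main results.

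1. The error bound of [6] holds without a common solution, for a larger class of convex-valued operators, and with $\sigma_i^0$ replaced by a strictly larger number $\sigma_i$. If the projection condition holds for all weights of the criteria, the bound holds for a residual that vanishes exactly on the solution set (Theorem 3.3).
2. For every continuous moving set and all convex terms, the condition $\kappa<\sigma$ for all weights is also necessary for a uniform bound with this residual on the larger class. The least constant is exactly $1/(\sigma-\kappa)$ (Theorem 4.4).
3. On the class of strongly monotone Lipschitz couples, a uniform bound holds if and only if $\kappa<\mu/L$, whatever the value of $\rho$ (Theorem 4.5). Here the moving set is continuous and has no singleton value, and the convex terms are, for example, affine.

To our knowledge, these converse statements are new. Several of the tools are borrowed. Scalarization by weights is classical [12], and for fixed constraint sets it was used for gap functions and error bounds in [13–15]. Our monotonicity condition is modeled on the relaxed one-sided Lipschitz property [16]. The application of Kakutani's theorem to a submapping follows Beyn and Rieger [17]. Lemma 4.3 adapts the necessity half of the coderivative criterion for metric regularity [18]. Sections 5 and 6 follow the scheme of Solodov [19] and of [6].

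## 2 Preliminaries

Throughout, $\Omega:\mathbf R^n\rightrightarrows\mathbf R^n$ has nonempty closed convex values and $f_1,\dots,f_m:\mathbf R^n\to\mathbf R$ are convex. We call $\Omega$ *continuous* if it is lower semicontinuous and has a closed graph. The metric projection and the normal cone of a closed convex set $K$ are denoted by $P_K$ and $N_K$, and $d(x,\emptyset)=\infty$.

By *data* we mean a pair $(\mathcal A,h)$, where $h:\mathbf R^n\to\mathbf R^n$ is continuous and $\mathcal A:\mathbf R^n\rightrightarrows(\mathbf R^n)^m$ is upper semicontinuous with nonempty compact convex values. The problem is to find $x$ and $a=(a_1,\dots,a_m)\in\mathcal A(x)$ such that $h(x)\in\Omega(x)$ and
$$
\big(\langle a_i,y-h(x)\rangle+f_i(y)-f_i(h(x))\big)_{i=1}^m\notin-\operatorname{int}\mathbf R^m_+,\qquad\forall y\in\Omega(x). \tag{2.1}
$$
The set of such $x$ is denoted by $S$.

**Special cases**

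(i) The problem of [6] has $\mathcal A(x)=\{(Q_1(u),\dots,Q_m(u)):u\in F(x)\}$. Feasibility is printed there as $x\in\Omega(x)$, but the proofs use $h(x)\in\Omega(x)$.

(ii) A single-valued $\mathcal A$ gives the problem of [5]. If also $m=1$, we obtain that of [4], and if moreover $f_1=0$, that of [3].

Let $\Lambda$ be the unit simplex of $\mathbf R^m$, with vertices $\mathbf e_i$. For $\lambda\in\Lambda$, the subscript $\lambda$ denotes a weighted sum, as in $f_\lambda=\sum\lambda_if_i$ and $a_\lambda=\sum\lambda_ia_i$.

**Definition 2.1** For $\rho>0$, the generalized $f_\lambda$-projection [20] is
$$
\Pi^{\lambda,\rho}_xz=\operatorname*{argmin}_{y\in\Omega(x)}\Big\{\rho f_\lambda(y)+\tfrac12\|y-z\|^2\Big\}.
$$
We omit superscripts that are fixed. The *projection constant* is
$$
\kappa(\rho)=\sup\left\{\frac{\|\Pi^{\lambda,\rho}_xz-\Pi^{\lambda,\rho}_{x'}z\|}{\|x-x'\|}:\ x\ne x',\ z\in\mathbf R^n,\ \lambda\in\Lambda\right\}\in[0,\infty].
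$$

If all $f_i$ are affine, then $\Pi_x^{\lambda,\rho}z=P_{\Omega(x)}(z-\rho\nabla f_\lambda)$. In that case $\kappa(\rho)$ depends only on $\Omega$.

**Lemma 2.2** *The following statements hold.*

(i) *$y=\Pi^{\lambda,\rho}_xz$ if and only if $y\in\Omega(x)$ and $z-y\in\rho\sum\lambda_i\partial f_i(y)+N_{\Omega(x)}(y)$. Equivalently, $y\in\Omega(x)$ and*
$$
\langle y-z,y'-y\rangle+\rho f_\lambda(y')-\rho f_\lambda(y)\ge0,\qquad\forall y'\in\Omega(x).
$$

(ii) *The vector $p=\Pi_xz-\Pi_xz'$ satisfies $\|p\|^2\le\langle p,z-z'\rangle$.*

(iii) *$\Pi_x^\lambda z$ is continuous in $(\lambda,z)$. If $\Omega$ is continuous, it is continuous in $(x,\lambda,z)$.*

*Proof* Statement (i) is the optimality condition, and (ii) follows by adding two of its inequalities.

For (iii), let $\Omega$ be continuous and $(x_j,\lambda_j,z_j)\to(x,\lambda,z)$. Choose $p_j\in\Omega(x_j)$ with $p_j\to\Pi_x^\lambda z$. The $j$th objective is no larger at $y_j=\Pi^{\lambda_j}_{x_j}z_j$ than at $p_j$. Since the $f_i$ have affine minorants, $(y_j)$ is bounded. Each cluster point lies in $\Omega(x)$ and minimizes the limiting objective, so it equals $\Pi_x^\lambda z$. For $x_j=x$, this argument needs no continuity of $\Omega$. □

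For $b,c\in\mathbf R^n$, put
$$
s(b,c)=\tfrac12\big(\|b+c\|-\|b-c\|\big).
$$
Then $s(b,c)\le\|b\|$ and $s(b,b)=\|b\|$.

**Definition 2.3** Let $\rho,\ell,\sigma_i,\mu_i,L_i$ be positive, with $\mu_i\le L_i\ell$.

(i) The data belong to $\mathcal M_\rho(\sigma)$ if, for all $x,x'$ and $a\in\mathcal A(x)$, there is $a'\in\mathcal A(x')$ such that, for all $i$,
$$
s\big(h(x')-h(x),\rho(a_i'-a_i)\big)\ge\sigma_i\|x'-x\|. \tag{2.2}
$$

(ii) The data belong to $\mathcal L(\mu,L,\ell)$ if $h$ is $\ell$-Lipschitz and, for all $x,x'$ and $a\in\mathcal A(x)$, there is $a'\in\mathcal A(x')$ such that, for all $i$,
$$
\|a_i'-a_i\|\le L_i\|x'-x\|,\qquad\langle a_i'-a_i,h(x')-h(x)\rangle\ge\mu_i\|x'-x\|^2. \tag{2.3}
$$

A scalar $\sigma$, $\mu$ or $L$ stands for a vector with equal components.

The proof of [6, Theorem 3.2] applies (2.3) to arbitrary selections, with $L_i=\vartheta\mathcal L_i$ in the notation used there. We read its hypotheses in this sense. Taking $x'=x$ then shows that $\mathcal A$ is single-valued, so those data belong to $\mathcal L(\mu,L,\ell)$. Definition 2.3 also admits multivalued examples, such as $h=I$ and $\mathcal A(x)=\prod_i(x+K_i)$ with compact convex $K_i$.

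**Lemma 2.4** *The following statements hold.*

(i) *For $t\ge0$, the set $\{c:s(b,c)\ge t\}$ is convex.*

(ii) *If $\|p\|^2\le\langle p,b-c\rangle$, then $\|b-p\|\ge s(b,c)$.*

(iii) *For every $\rho>0$ we have $\mathcal L(\mu,L,\ell)\subset\mathcal M_\rho(\sigma)$, where*
$$
\sigma_i=\sigma_i(\rho):=\tfrac12\Big(\sqrt{\ell^2+\rho^2L_i^2+2\rho\mu_i}-\sqrt{\ell^2+\rho^2L_i^2-2\rho\mu_i}\Big). \tag{2.4}
$$
*Moreover,*
$$
\sigma_i(\rho)\ge\frac{\rho\mu_i}{\sqrt{\ell^2+\rho^2L_i^2}}>\frac{\rho\mu_i}{\ell+\rho L_i}. \tag{2.5}
$$

*Proof* (i) Squaring $\|b+c\|\ge2t+\|b-c\|$ gives the equivalent inequality $\langle b,c\rangle\ge t^2+t\|b-c\|$, which defines a convex set.

(ii) The hypothesis says that $\|p-\frac12(b-c)\|\le\frac12\|b-c\|$. Thus $b-p$ lies within $\frac12\|b-c\|$ of $\frac12(b+c)$.

(iii) With $N=\|b\|^2+\|c\|^2$ and $t=\langle b,c\rangle>0$, we have
$$
s(b,c)=\tfrac12\big(\sqrt{N+2t}-\sqrt{N-2t}\big)=\frac{2t}{\sqrt{N+2t}+\sqrt{N-2t}}.
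$$
This expression decreases in $N$ and increases in $t$, so (2.3) implies (2.2) with (2.4). The last denominator is at most $2\sqrt N$, which gives (2.5). □

**Definition 2.5** A *gap function* for (2.1) on a set $X\supset S$ is a nonnegative function on $X$ whose zero set is $S$.

## 3 The residual gap function

In this section we define the residual, show that it is a gap function, and derive the error bounds. Put
$$
R_\rho^\lambda(x,a)=h(x)-\Pi_x^{\lambda,\rho}\big(h(x)-\rho a_\lambda\big),\qquad r_\rho(x)=\min_{a\in\mathcal A(x),\ \lambda\in\Lambda}\|R^\lambda_\rho(x,a)\|.
$$
The minimum is attained by Lemma 2.2(iii).

**Theorem 3.1** *For every $\rho>0$, $r_\rho$ is a gap function for (2.1) on $\mathbf R^n$. For all $\rho,\tau>0$,*
$$
r_\rho\le\max\{1,\rho/\tau\}\,r_\tau. \tag{3.1}
$$

*Proof* Let $h(x)\in\Omega(x)$, and let $V(y)$ be the vector in (2.1). The set $V(\Omega(x))+\mathbf R^m_+$ is convex. By separation, (2.1) holds if and only if $\langle\lambda,V(y)\rangle\ge0$ on $\Omega(x)$ for some $\lambda\in\Lambda$. By Lemma 2.2(i), this inequality together with $h(x)\in\Omega(x)$ is equivalent to $R_\rho^\lambda(x,a)=0$.

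Next fix $x,a,\lambda$. The vector $R_\rho/\rho-a_\lambda$ belongs to the value of the monotone operator $\partial f_\lambda+N_{\Omega(x)}$ at $h(x)-R_\rho$. Hence
$$
\big(\|R_\rho\|/\rho-\|R_\tau\|/\tau\big)\big(\|R_\rho\|-\|R_\tau\|\big)\le\langle R_\rho/\rho-R_\tau/\tau,\,R_\rho-R_\tau\rangle\le0.
$$
So $\|R_\rho\|$ lies between $\|R_\tau\|$ and $(\rho/\tau)\|R_\tau\|$. □

**Remark 3.2** The residual of [6] uses only the vertices of $\Lambda$. Contrary to [6, Theorem 3.1], it is not a gap function in general. Take $n=1$, $m=2$, $\Omega\equiv\mathbf R$, $f=0$, $h(x)=x$ and $\mathcal A(x)=\{(x,x-1)\}$. Then $S=[0,1]$, whereas that residual equals $\rho\min\{|x|,|x-1|\}$.

**Theorem 3.3** *Let $(\mathcal A,h)\in\mathcal M_\rho(\sigma)$, $\lambda\in\Lambda$ and $\underline\sigma=\min\{\sigma_i:\lambda_i>0\}$. Suppose that $0\le\kappa<\underline\sigma$ and*
$$
\|\Pi_x^{\lambda,\rho}z-\Pi_{x'}^{\lambda,\rho}z\|\le\kappa\|x-x'\| \tag{3.2}
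$$
*for all $x,x'$ and all $z=h(x)-\rho a_\lambda$ with $a\in\mathcal A(x)$. Then, for every $x_0$ and $a^0\in\mathcal A(x_0)$, there are $\bar x\in S$ and $\bar a\in\mathcal A(\bar x)$ with*
$$
R_\rho^\lambda(\bar x,\bar a)=0,\qquad\|\bar x-x_0\|\le\frac{\|R_\rho^\lambda(x_0,a^0)\|}{\underline\sigma-\kappa}. \tag{3.3}
$$
*If the data belong to $\mathcal L(\mu,L,\ell)$ and $\sigma$ is given by (2.4), one can also require (2.3) between $(x_0,a^0)$ and $(\bar x,\bar a)$.*

*In particular, if $(\mathcal A,h)\in\mathcal M_\rho(\sigma)$ and $\kappa(\rho)<\min_i\sigma_i$, then $S\neq\emptyset$ and*
$$
d(x,S)\le\frac{r_\rho(x)}{\min_i\sigma_i-\kappa(\rho)},\qquad\forall x\in\mathbf R^n. \tag{3.4}
$$

*Proof* By (2.2), $\|h(x')-h(x)\|\ge\sigma_1\|x'-x\|$. Thus $h$ is injective and has closed range. The range is open by invariance of domain, so $h$ is a homeomorphism of $\mathbf R^n$. Put
$$
x(b)=h^{-1}(h(x_0)+b),\qquad z_0=h(x_0)-\rho a^0_\lambda,\qquad R_0=R_\rho^\lambda(x_0,a^0).
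$$

Let $\Gamma(x)$ consist of those $a\in\mathcal A(x)$ for which (2.2) holds between $(x_0,a^0)$ and $(x,a)$. For the assertion on $\mathcal L(\mu,L,\ell)$, use (2.3) instead. By Lemma 2.4, in both cases $\Gamma$ has a closed graph and nonempty convex values, and
$$
s\big(h(x)-h(x_0),\rho(a_\lambda-a_\lambda^0)\big)\ge\underline\sigma\|x-x_0\|,\qquad\forall a\in\Gamma(x). \tag{3.5}
$$

On the closed graph of $\mathcal A$, define $\Psi(x,a)=\Pi_x(h(x)-\rho a_\lambda)-h(x_0)$. This mapping is continuous by (3.2) and Lemma 2.2(ii). Extend it continuously to $\mathbf R^n\times(\mathbf R^n)^m$ by Tietze's theorem.

Let $D=\|R_0\|/(\underline\sigma-\kappa)$. Choose a closed ball $B$ centered at $0$ whose interior contains $h(x)-h(x_0)$ whenever $\|x-x_0\|\le D$. Choose a closed ball $K$ containing the compact set $\mathcal A(x(B))$. By Kakutani's theorem, the mapping
$$
(b,a)\mapsto\{P_B\Psi(x(b),a)\}\times\Gamma(x(b))
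$$
has a fixed point $(b,\bar a)\in B\times K$. With $\bar x=x(b)$, we have $\bar a\in\Gamma(\bar x)$ and $b=t\Psi(\bar x,\bar a)$ for some $t\in(0,1]$.

Put $c=\rho(\bar a_\lambda-a_\lambda^0)$ and
$$
p=\Pi_{\bar x}(z_0+b-c)-\Pi_{\bar x}z_0,\qquad e=\Pi_{\bar x}z_0-\Pi_{x_0}z_0.
$$
Then $\Psi(\bar x,\bar a)=p+e-R_0$. Lemma 2.2(ii) gives $\|tp\|^2\le\langle tp,b-c\rangle$. From (3.5), Lemma 2.4(ii) and (3.2), we obtain
$$
\underline\sigma\|\bar x-x_0\|\le\|b-tp\|=t\|e-R_0\|\le\kappa\|\bar x-x_0\|+\|R_0\|.
$$
Hence $\|\bar x-x_0\|\le D$, and $b$ is an interior point of $B$. It follows that $b=\Psi(\bar x,\bar a)$, that is, $R_\rho^\lambda(\bar x,\bar a)=0$. This proves (3.3). Minimizing over $a^0$ and $\lambda$ gives (3.4). □

**Remark 3.4** For $\lambda=\mathbf e_i$, condition (3.2) is the projection hypothesis of [6]. Thus the hypotheses of [6, Theorem 3.2], with the common solution omitted, give
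$$
d(x,S)\le\min_{i,\ a\in\mathcal A(x)}\frac{\|R_\rho^{\mathbf e_i}(x,a)\|}{\sigma_i(\rho)-\kappa_i}.
$$
By (2.5), both the admissible range of $\kappa_i$ and the constant are strictly better than in (1.1).

The next example shows that no smaller constant can be given in terms of $\mu,L,\ell,\kappa,\rho$.

**Example 3.5** Let $n=2$, $m=1$ and $0<\kappa<\sigma$, with $\sigma$ as in (2.4). Take $h=\ell I$ and $\mathcal A=LV$, where $V$ is the rotation through $\arccos(\mu/(L\ell))$. Fix a unit vector $\xi$, and put $b=\ell\xi$ and $c=\rho LV\xi$.

Choose a unit vector $t$ such that the reflection $I-2tt^{\mathsf T}$ maps $b-c$ to a nonpositive multiple of $b+c$. Then
$$
p:=b-\langle t,b-c\rangle t=\tfrac12(b+c)+\tfrac12(I-2tt^{\mathsf T})(b-c)
$$
has norm $\sigma$. For $\varepsilon>0$ and a vector $e$ of norm $\kappa$ that is not parallel to $t$, define
$$
\Omega(x)=\langle\xi,x\rangle e+\mathbf Rt,\qquad f(y_1t+y_2e)=\frac1{2\rho}\Big(\varepsilon y_1-\frac{\langle t,e\rangle}{\varepsilon}y_2\Big)^2.
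$$
Minimization in $y_1$ gives $\Pi_xz=(1+\varepsilon^2)^{-1}\langle t,z\rangle t+\langle\xi,x\rangle e$, so $\kappa(\rho)=\kappa$. By Lemma 2.4(ii), $r_\rho(x)\ge(\sigma-\kappa)\|x\|$. Hence $S=\{0\}$ and $d(\xi,S)=1$. As $\varepsilon\to0$ and $e\to\kappa p/\sigma$, we have $r_\rho(\xi)\to\sigma-\kappa$.

If the projection condition holds for large parameters, no restriction on $\rho$ is needed.

**Theorem 3.6** *Let $(\mathcal A,h)\in\mathcal L(\mu,L,\ell)$, and suppose that $\kappa(\tau)\le\kappa<\min_i\mu_i/L_i$ for all large $\tau$. Then, for every $\rho>0$ and $x\in\mathbf R^n$,*
$$
d(x,S)\le\max_i\frac{\sqrt{\ell^2+\rho^2L_i^2}}{\rho(\mu_i-\kappa L_i)}\;r_\rho(x). \tag{3.6}
$$

*Proof* Let $(a,\lambda)$ attain $r_\rho(x)$, and put $R=R_\rho^\lambda(x,a)$. By (2.5), $\min_i\sigma_i(\tau)>\kappa$ for large $\tau$. Theorem 3.3, applied with such a parameter, gives a zero $(\bar x,\bar a)$ of $R^\lambda_\tau$ for which $b=h(\bar x)-h(x)$, $c=\bar a_\lambda-a_\lambda$ and $\delta=\|\bar x-x\|$ satisfy
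$$
\|b\|\le\ell\delta,\qquad\|c\|\le L_\lambda\delta,\qquad\langle b,c\rangle\ge\mu_\lambda\delta^2.
$$

Put $y=h(x)-R$, $v=R/\rho-a_\lambda$ and $g=c+R/\rho$. By Lemma 2.2(i), for every $\tau>0$,
$$
y=\Pi_x^{\lambda,\tau}(y+\tau v),\qquad h(\bar x)=\Pi_{\bar x}^{\lambda,\tau}(h(\bar x)-\tau\bar a_\lambda).
$$
For large $\tau$, the vector $e_\tau=\Pi^{\lambda,\tau}_{\bar x}(y+\tau v)-y$ has norm at most $\kappa\delta$. Lemma 2.2(ii) yields $\langle b+R-e_\tau,\tau g-e_\tau\rangle\le0$. Dividing by $\tau$ and letting $\tau\to\infty$, we get
$$
\langle b+R,g\rangle\le\kappa\delta\|g\|. \tag{3.7}
$$

If $\langle c,g\rangle\le0$, then $\|c\|\le\|R\|/\rho$, and so $\mu_\lambda\delta^2\le\ell\delta\|R\|/\rho$.

Otherwise let $\nu=g/\|g\|$ and $R^\perp=R-\langle R,\nu\rangle\nu$. Then $c=\gamma\nu-R^\perp/\rho$ with $0<\gamma\le L_\lambda\delta$. By (3.7),
$$
\mu_\lambda\delta^2\le L_\lambda\delta\big(\kappa\delta+|\langle R,\nu\rangle|\big)+\ell\delta\|R^\perp\|/\rho.
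$$

In both cases $(\mu_\lambda-\kappa L_\lambda)\delta\le(L_\lambda^2+\ell^2/\rho^2)^{1/2}\|R\|$. The square root is convex in $\lambda$, and $\mu_\lambda-\kappa L_\lambda$ is positive and affine. Their quotient is therefore largest at a vertex of $\Lambda$. □

## 4 The converse of the error bound

In this section $\Omega$ is continuous, and $\Omega$ and $f$ are fixed while the data vary. The constants $\sigma,\mu,L$ are scalars.

A finite $C\ge0$ is a *uniform constant* for a class of data if $d(x,S)\le Cr_\rho(x)$ for all $x$ and all data in the class. The class is *unstable* if there are a point $\bar x$, a number $\delta>0$ and a sequence of single-valued data in the class along which
$$
r_\rho(\bar x)\to0,\qquad d(\bar x,S)\ge\delta.
$$
Instability excludes every uniform estimate $d(x,S)\le\omega(r_\rho(x))$ with $\omega(t)\to0$ as $t\to0$, even on a neighborhood of $\bar x$.

For $Z=(z_1,\dots,z_m)\in(\mathbf R^n)^m$, put
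$$
T_Z(x)=\{\Pi_x^{\lambda,\rho}z_\lambda:\lambda\in\Lambda\}.
$$
By Lemma 2.2(iii), $T_Z$ has compact values and is continuous in the Hausdorff metric. Given a continuous $h$, the *test data* with parameter $\rho$ are $h$ and
$$
\mathcal A(x)=\big\{\big((h(x)-z_i)/\rho\big)_{i=1}^m\big\}.
$$
For these data,
$$
r_\rho(x)=d(h(x),T_Z(x)),\qquad S=\{x:h(x)\in T_Z(x)\}. \tag{4.1}
$$

Suppose that $k_1\|x-x'\|\le\|h(x)-h(x')\|\le k_2\|x-x'\|$ for all $x,x'$. The test data then belong to $\mathcal M_\rho(\sigma)$ if $k_1\ge\sigma$. They belong to $\mathcal L(\mu,L,\ell)$ if
$$
k_1\ge\sqrt{\mu\rho},\qquad k_2\le\min\{\ell,\rho L\}. \tag{4.2}
$$

**Definition 4.1** A number $k\ge0$ is a *slope* for the parameter $\rho$ if there are $Z$, $\bar x$, $\bar y\in T_Z(\bar x)$ and unit vectors $u,w$ such that
$$
\langle w,y-\bar y\rangle\ge k\langle u,x-\bar x\rangle-o\big(\|x-\bar x\|+\|y-\bar y\|\big) \tag{4.3}
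$$
as $(x,y)\to(\bar x,\bar y)$ with $y\in T_Z(x)$.

The next lemma shows that slopes detect the projection constant. Its second part is an intermediate value property. It is needed because $\mathcal L(\mu,L,\ell)$ bounds the Lipschitz constant of $h$ from above.

**Lemma 4.2** *The following statements hold.*

(i) *Slopes exist, and their supremum is at least $\kappa(\rho)$.*

(ii) *Suppose that no value of $\Omega$ is a singleton and that all differences $f_i-f_j$ are Lipschitz on $\mathbf R^n$. Then every number in $(0,\kappa(\rho))$, with at most one exception, is a slope.*

*Proof* For a unit vector $w$, consider the continuous function
$$
\varphi_{Z,w}(x)=\min_{y\in T_Z(x)}\langle w,y\rangle.
$$

*Step 1. If all $\varphi_{Z,w}$ are $k$-Lipschitz, then $\kappa(\rho)\le k$.*

Fix $x,z,\lambda$ and let $y=\Pi_x^\lambda z$. By Lemma 2.2(i), $z=y+\rho\sum\lambda_ig_i+\nu$ with $g_i\in\partial f_i(y)$ and $\nu\in N_{\Omega(x)}(y)$. Put $z_i=y+\rho g_i+\nu$. Then $z_\lambda=z$ and $T_Z(x)=\{y\}$. For every $x'$ and every unit vector $w$,
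$$
\langle w,\Pi_{x'}^\lambda z-y\rangle\ge\varphi_{Z,w}(x')-\varphi_{Z,w}(x)\ge-k\|x'-x\|.
$$
Hence $\|\Pi_{x'}^\lambda z-\Pi_x^\lambda z\|\le k\|x'-x\|$.

*Step 2. Proof of (i).*

Let $\zeta$ be a proximal subgradient of $\varphi_{Z,w}$ at $\bar x$, and let $\bar y$ attain the minimum defining $\varphi_{Z,w}(\bar x)$. Then (4.3) holds with $ku=\zeta$, so $\|\zeta\|$ is a slope. A continuous function on $\mathbf R^n$ has proximal subgradients on a dense set, and it is $k$-Lipschitz if all of them have norm at most $k$ [21, Chapter 1, Theorems 3.1 and 7.3]. Step 1 now gives (i).

*Step 3. A way to produce slopes.*

Let $\Phi$ be continuous and $k>0$. Suppose that $\bar x\ne x_0$ minimizes
$$
x\mapsto\min_{y\in T_Z(x)}\Phi(y)+k\|x-x_0\|.
$$
Suppose also that the inner minimum at $\bar x$ is attained at a point $\bar y$ where $\Phi$ is differentiable with a unit gradient. Then $k$ is a slope. Indeed, on the graph of $T_Z$ we have
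$$
\Phi(y)-\Phi(\bar y)\ge k\big(\|\bar x-x_0\|-\|x-x_0\|\big).
$$
A first-order expansion gives (4.3) with $w=\nabla\Phi(\bar y)$ and $u=(x_0-\bar x)/\|x_0-\bar x\|$.

To prove (ii), assume that $0<k<k'$ and that neither number is a slope. It suffices to show that $\kappa(\rho)\le k'$.

*Step 4. A growth estimate.*

Choose a point $q$ at which all $f_i$ are differentiable. For $v\in\mathbf R^n$, let $Z^v$ have the components $q+\rho\nabla f_i(q)+v$, and put $\psi_v(x)=d(q,T_{Z^v}(x))$. By Lemma 2.2, $|\psi_v-\psi_0|\le\|v\|$ and
$$
\psi_v(x)=0\iff q\in\Omega(x)\ \text{ and }\ v\in N_{\Omega(x)}(q). \tag{4.4}
$$
For every $x_0$, the function $\psi_v+k\|\cdot-x_0\|$ is continuous and coercive. By Step 3 with $\Phi=\|\cdot-q\|$, each of its minimizers other than $x_0$ is a zero of $\psi_v$.

We claim that $x_0$ always minimizes $\psi_0+k\|\cdot-x_0\|$. Suppose not. Then all minimizers are zeros of $\psi_0$, so they have the same distance $\delta>0$ from $x_0$. Let $\bar x$ be one of them, and put $x_0'=(x_0+\bar x)/2$. For every $x$,
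$$
\psi_0(x)+k\|x-x_0'\|\ge\psi_0(x)+k\|x-x_0\|-k\delta/2\ge k\delta/2.
$$
Equality throughout holds at $\bar x$. At any point $x$ it forces $\|x-x_0\|=\delta$ and $\|x-x_0'\|=\delta/2$, and hence $x=\bar x$. So $\bar x$ is the only minimizer of $\psi_0+k\|\cdot-x_0'\|$.

Since $\Omega(\bar x)$ is not a singleton, it contains a point $p\ne q$. Put $v_j=(p-q)/j$, and let $x_j$ minimize $\psi_{v_j}+k\|\cdot-x_0'\|$. Uniform convergence and coercivity give $x_j\to\bar x$. For large $j$ we thus have $x_j\ne x_0'$, and therefore $\psi_{v_j}(x_j)=0$. By (4.4),
$$
\langle p-q,y-q\rangle\le0,\qquad\forall y\in\Omega(x_j).
$$
Lower semicontinuity provides $y_j\in\Omega(x_j)$ with $y_j\to p$. In the limit $\|p-q\|^2\le0$, a contradiction.

The claim says that $\psi_0(x_0)\le\psi_0(x)+k\|x-x_0\|$ for all $x_0,x$. In particular, $\psi_0(x)\le\psi_0(0)+k\|x\|$ for all $x$.

*Step 5. Proof of (ii).*

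Let $D$ be a common Lipschitz constant of the functions $f_i-f_j$. Then $f_\lambda-f_{\lambda'}$ is $D$-Lipschitz for all $\lambda,\lambda'\in\Lambda$. Adding two inequalities from Lemma 2.2(i) gives
$$
\|\Pi_x^\lambda z-\Pi_x^{\lambda'}z'\|\le\rho D+\|z-z'\|.
$$
Together with Step 4, this shows that for every $Z$ there is $C_Z$ with $\|y\|\le C_Z+k\|x\|$ whenever $y\in T_Z(x)$.

Since $k'>k$, the function $\varphi_{Z,w}+k'\|\cdot-x_0\|$ is coercive. By Step 3 with $\Phi=\langle w,\cdot\rangle$, its minimum is attained at $x_0$. As $x_0$ is arbitrary, $\varphi_{Z,w}$ is $k'$-Lipschitz. Step 1 completes the proof. □

**Lemma 4.3** *Let $k$ be a slope, with $Z,\bar x,\bar y,u,w$ as in (4.3), and let $U$ be an orthogonal matrix with $Uu=w$. Fix $\gamma>0$ and $\eta\ge0$. For $\varepsilon>0$, let $S_\varepsilon$ be the solution set for the test data with*
$$
h_\varepsilon(x)=\bar y+\gamma U(x-\bar x)-\big(\varepsilon+\eta\|x-\bar x\|\big)w.
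$$
*Then $r_\rho(\bar x)\le\varepsilon$, and the following statements hold.*

(i) *If $\eta=0$ and $d(\bar x,S_\varepsilon)\le C\varepsilon$ for all $\varepsilon>0$, then $C|\gamma-k|\ge1$.*

(ii) *If $\eta>0$ and $\gamma=k$, then $\liminf_{\varepsilon\to0}d(\bar x,S_\varepsilon)>0$.*

*Proof* By (4.1), $r_\rho(\bar x)\le\varepsilon$ and $S_\varepsilon$ is closed. Suppose that $x_\varepsilon\in S_\varepsilon$ and $t_\varepsilon=\|x_\varepsilon-\bar x\|\to0$ along a sequence $\varepsilon\to0$. The point $y=h_\varepsilon(x_\varepsilon)$ belongs to $T_Z(x_\varepsilon)$, and $\|y-\bar y\|=O(t_\varepsilon+\varepsilon)$. Since $U^{\mathsf T}w=u$, inequality (4.3) gives
$$
\varepsilon+\eta t_\varepsilon\le|\gamma-k|t_\varepsilon+o(t_\varepsilon+\varepsilon).
$$
In case (i), choose $x_\varepsilon$ with $t_\varepsilon\le C\varepsilon$ and divide by $\varepsilon$. In case (ii), the inequality is impossible, so no such sequence exists. □

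For $\eta<\gamma$, the mapping $h_\varepsilon$ has the lower and upper Lipschitz bounds $k_1=\gamma-\eta$ and $k_2=\gamma+\eta$.

**Theorem 4.4** *Let $\Omega$ be continuous, let $f_1,\dots,f_m$ be convex, and let $\rho,\sigma>0$. The class $\mathcal M_\rho(\sigma)$ has a uniform constant if and only if $\kappa(\rho)<\sigma$. In that case the least uniform constant is*
$$
\frac1{\sigma-\kappa(\rho)}.
$$
*If $\kappa(\rho)>\sigma$, the class is unstable.*

*Proof* Sufficiency, with the stated constant, is (3.4).

Conversely, let $C$ be a uniform constant and let $k$ be a slope. The test data with $\gamma=\max\{\sigma,k\}$ and $\eta=0$ belong to $\mathcal M_\rho(\sigma)$. Lemma 4.3(i) gives $C(\gamma-k)\ge1$, so $k\le\sigma-1/C$. By Lemma 4.2(i), $\kappa(\rho)\le\sigma-1/C$.

If $\kappa(\rho)>\sigma$, there is a slope $k>\sigma$. Apply Lemma 4.3(ii) with $\gamma=k$ and $\eta=k-\sigma$. □

**Theorem 4.5** *Let $\Omega$ be continuous with no singleton value, and let all $f_i-f_j$ be Lipschitz on $\mathbf R^n$. Let $\rho>0$ and $0<\mu\le L\ell$.*

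(i) *If $C$ is a uniform constant for $\mathcal L(\mu,L,\ell)$, then*
$$
\kappa(\mu/L^2)\le\frac\mu L-\frac1{C\max\{1,\rho L^2/\mu\}}.
$$

*Suppose in addition that $\kappa(\tau)=\kappa$ does not depend on $\tau$, as is the case for affine $f_i$.*

(ii) *The class $\mathcal L(\mu,L,\ell)$ has a uniform constant if and only if $\kappa<\mu/L$. The least one, $C^*$, satisfies*
$$
\frac{\min\{L,\mu/(\rho L)\}}{\mu-\kappa L}\le C^*\le\frac{\sqrt{L^2+\ell^2/\rho^2}}{\mu-\kappa L}.
$$

(iii) *If $\kappa>\mu/L$ and $\mu<L\ell$, the class is unstable.*

*Proof* (i) Put $\tau=\mu/L^2$, $\gamma=\mu/L$ and $C'=C\max\{1,\rho/\tau\}$. By (3.1), $d(x,S)\le C'r_\tau(x)$ throughout the class. By (4.2), the test data with parameter $\tau$, this $\gamma$ and $\eta=0$ belong to the class. Lemma 4.3(i) gives $|\gamma-k|\ge1/C'$ for every slope $k$ for the parameter $\tau$.

The number $\min\{\gamma,\kappa(\tau)\}$ lies in the closure of the set of these slopes. If $\kappa(\tau)>0$, this follows from Lemma 4.2(ii). If $\kappa(\tau)=0$, then $T_Z$ is constant, and (4.3) holds with $k=0$ at a minimizer $\bar y$ of $\langle w,\cdot\rangle$ over its value. Hence $\gamma-\min\{\gamma,\kappa(\tau)\}\ge1/C'$, which proves (i).

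(ii) This follows from (i) and Theorem 3.6.

(iii) Choose $k_0$ with $\mu/L<k_0<\min\{\kappa,\ell\}$, and then $\tau$ with $k_0/L<\tau<k_0^2/\mu$. The open interval
$$
J=\big(\sqrt{\mu\tau},\ \min\{\ell,\tau L,\kappa\}\big)
$$
contains $k_0$. By Lemma 4.2(ii), it contains a slope $k$ for the parameter $\tau$. Take $\gamma=k$ and $\eta>0$ with $k\pm\eta\in J$. By (4.2), the corresponding test data belong to $\mathcal L(\mu,L,\ell)$. Lemma 4.3(ii) and (3.1) give instability. □

**Remark 4.6** For affine $f_i$ and compact-valued $\Omega$, the constant $\kappa$ has a geometric meaning. Let $K,K'$ be nonempty compact convex sets, and let $\chi$ be the support function of $K$ minus that of $K'$. The Lipschitz constant of $\chi$ is the Demyanov distance between the sets [22], and
$$
\sup_z\|P_Kz-P_{K'}z\|=\operatorname{Lip}\chi.
$$
Indeed, if both support functions are differentiable at $v$, then $P_K(tv)-P_{K'}(tv)\to\nabla\chi(v)$ as $t\to\infty$. This holds for almost every $v$ and gives "$\ge$". Conversely, for $y=P_Kz$ and $y'=P_{K'}z$ we have
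$$
\chi(z-y')-\chi(z-y)\ge\langle z-y',y-y'\rangle-\langle z-y,y-y'\rangle=\|y-y'\|^2,
$$
which gives "$\le$". Thus $\kappa$ is the Lipschitz constant of $\Omega$ in the Demyanov metric.

**Example 4.7** The following cases show the role of the hypotheses.

(i) *Singleton values must be excluded in Theorem 4.5.* Let $f=0$ and $\Omega(x)=\{2\ell x\}$, so that $\kappa=2\ell>\mu/L$. Since $r_\rho(x)=\|h(x)-2\ell x\|$, the contraction principle gives $d(x,S)\le r_\rho(x)/\ell$ for every $\ell$-Lipschitz $h$. If a ball of any positive radius is added to $\Omega(x)$, Theorem 4.5 shows that there is no uniform constant.

(ii) *Slow motion in the Hausdorff metric is not enough.* Let $n=2$, $f=0$, $\gamma>0$ and
$$
\Omega(x)=\{t(\cos\gamma x_1,\sin\gamma x_1):|t|\le1\}.
$$
This mapping is $\gamma$-Lipschitz in the Hausdorff metric. For $M>0$ and small $x_1$, we have $\|P_{\Omega(x)}(0,M)\|=M|\sin\gamma x_1|$. Hence $\kappa=\infty$, and every class $\mathcal L(\mu,L,\ell)$ with $\mu<L\ell$ is unstable.

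(iii) *The vertices of $\Lambda$ do not determine $\kappa(\rho)$.* Let $n=3$, $m=2$, $\gamma,\varepsilon>0$ and
$$
\Omega(x)=\{y:y_3=\gamma x_1\},\qquad f_1(y)=|y_1|,\qquad f_2(y)=|y_1+\varepsilon y_2-y_3|.
$$
For $\lambda=\mathbf e_1$, the projection is $\gamma$-Lipschitz in $x$. For $\lambda=\mathbf e_2$, its first two coordinates form the proximal point of a fixed function translated by $(\gamma x_1,0)$. The identity minus a proximal mapping is nonexpansive, so this projection is $\sqrt2\gamma$-Lipschitz in $x$.

For $\lambda=(\frac12,\frac12)$ and small $x_1$, Lemma 2.2(i) gives $\Pi_x^\lambda0=\gamma x_1(0,1/\varepsilon,1)$. Hence $\kappa(\rho)\ge\gamma/\varepsilon$. By Theorems 4.4 and 4.5(i), the componentwise hypothesis of [6] does not yield a uniform bound for $r_\rho$, however small its constants are.

## 5 The regularized gap function

Let $X=\{x:h(x)\in\Omega(x)\}$. For $\rho>0$, define
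$$
g_\rho^\lambda(x,a)=\max_{y\in\Omega(x)}\Big\{\langle a_\lambda,h(x)-y\rangle+f_\lambda(h(x))-f_\lambda(y)-\frac1{2\rho}\|h(x)-y\|^2\Big\}, \tag{5.1}
$$
and let $\phi_\rho(x)$ be the infimum of $g_\rho^\lambda(x,a)$ over $a\in\mathcal A(x)$ and $\lambda\in\Lambda$.

**Theorem 5.1** *The function $\phi_\rho$ is a gap function for (2.1) on $X$, and $\phi_\rho\ge r_\rho^2/(2\rho)$ there.*

*Proof* Completing the square shows that the maximizer in (5.1) is $h(x)-R_\rho^\lambda(x,a)$. The objective is $1/\rho$-strongly concave and vanishes at $y=h(x)$. For $x\in X$ this point is admissible, so $g_\rho^\lambda\ge\|R_\rho^\lambda\|^2/(2\rho)$. Also, $R_\rho^\lambda=0$ implies $g_\rho^\lambda=0$. Now apply Theorem 3.1. □

Combining Theorems 3.3 and 5.1 gives the following bound.

**Corollary 5.2** *If $(\mathcal A,h)\in\mathcal M_\rho(\sigma)$ and $\kappa(\rho)<\min_i\sigma_i$, then*
$$
d(x,S)\le\frac{\sqrt{2\rho\,\phi_\rho(x)}}{\min_i\sigma_i-\kappa(\rho)},\qquad\forall x\in X.
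$$

## 6 The D-gap function

For $\alpha>\beta>0$, put $\theta=\frac12(1/\beta-1/\alpha)$ and
$$
G_{\alpha\beta}(x)=\inf_{a\in\mathcal A(x),\ \lambda\in\Lambda}\big\{g_\alpha^\lambda(x,a)-g_\beta^\lambda(x,a)\big\}.
$$

**Theorem 6.1** *On $\mathbf R^n$ we have*
$$
\theta r_\beta^2\le G_{\alpha\beta}\le\theta r_\alpha^2\le\theta(\alpha/\beta)^2r_\beta^2.
$$
*In particular, $G_{\alpha\beta}$ is a gap function for (2.1) on $\mathbf R^n$.*

*Proof* Insert the maximizer for each parameter into the objective (5.1) for the other parameter. This gives
$$
\theta\|R_\beta^\lambda\|^2\le g_\alpha^\lambda-g_\beta^\lambda\le\theta\|R_\alpha^\lambda\|^2.
$$
Take infima and use Theorem 3.1. □

Thus $\sqrt{G_{\alpha\beta}}$ and $r_\beta$ are comparable, with factors that do not depend on the data. Theorems 3.3, 4.4 and 4.5 therefore give the following result.

**Corollary 6.2** *Let $\sigma>0$. If $(\mathcal A,h)\in\mathcal M_\beta(\sigma)$ and $\kappa(\beta)<\sigma$, then*
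$$
d(x,S)\le\frac1{\sigma-\kappa(\beta)}\sqrt{\frac{2\alpha\beta}{\alpha-\beta}\,G_{\alpha\beta}(x)},\qquad\forall x\in\mathbf R^n.
$$
*If $\Omega$ is continuous, a bound $d(x,S)\le C\sqrt{G_{\alpha\beta}(x)}$ holds uniformly on $\mathcal M_\beta(\sigma)$ if and only if $\kappa(\beta)<\sigma$. Under the assumptions of Theorem 4.5(ii), such a bound holds uniformly on $\mathcal L(\mu,L,\ell)$ if and only if $\kappa<\mu/L$.*

## 7 Concluding remarks

The common solution assumed in [6] can be dropped, but a projection condition cannot be avoided if the error bound is to be uniform. For each continuous moving set and each family of convex terms, the number $\kappa(\rho)$ decides whether a uniform bound exists on $\mathcal M_\rho(\sigma)$ and determines its least constant.

The converse has two limitations. First, it concerns classes in which $h$ varies. It makes no assertion about a single problem or about the subclass $h=I$. Second, on the smaller class $\mathcal L(\mu,L,\ell)$ we have a full characterization only under the assumptions of Theorem 4.5(ii). When $\kappa(\tau)$ depends on $\tau$, the necessary condition of Theorem 4.5(i) and the sufficient condition of Theorem 3.3 need not coincide.
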